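# Optimal PAC stability certificates for the scenario core of coalitional games with private sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uncertain coalitional games in which $N$ agents build a core from private samples, $K$ in total. Known a posteriori bounds on the probability that this core loses stability depend on the sizes of compression sets. We replace these sizes with a single leave-one-out count. First, we prove that with confidence $1-\beta$ this count determines the probability of core instability up to a relative error $O(\eta)$ and an additive error $O(N\ln(5/\beta)/(\eta K))$, where $\eta$ is chosen by the user. No non-degeneracy is assumed. The upper estimate holds for every division of the samples among the agents, and the lower estimate holds once each agent has $N^2$ samples. We then give a variant for agents who can evaluate only their own coalitions, and one with sharper constants for non-degenerate data. Finally, we show that no certificate has an error of smaller order, even with access to the pooled data, and that certificates based on compression sizes can be larger than ours by a factor exponential in $N$.

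## 1. Introduction

Self-interested agents who share the proceeds of cooperation need a division from which no group wishes to walk away. Such divisions form the *core* of a coalitional game. Games with uncertain coalition values have been studied since the work of Charnes and Granot (1976), and Balcan et al. (2015) linked core stability to probably approximately correct (PAC) learning.

Pantazis et al. (2022) built a *scenario core* from a shared sample and bounded the probability that a new realization destabilizes one of its allocations. Pantazis et al. (2023) extended this to private sampling, where agent $i$ holds $K_i$ samples and uses them only for coalitions to which it belongs. Their main theorem applies the bound of Campi et al. (2018) to each agent and adds the results. The certificate is at least $\sum_i s_i/K_i$, where $s_i$ is agent $i$'s share of a compression set.

The closest later work is by Garatti et al. (2026). For general decisions based on several datasets, they treat the agents' individual risks collectively and deduce a much sharper bound on the joint risk. Their bound is again a function of $(s_1,\dots,s_N)$, and it requires non-degeneracy. For a single dataset, bounds in terms of compression size are now known to be sharp (Campi and Garatti, 2023; Paccagnan and Tirlea, 2026; Garatti and Campi, 2026; Calafiore, 2026).

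Two losses remain. First, adding individual risks counts a destabilizing realization once for every agent affected, which can cost a factor $N$. Second, when coalition values can tie, a compression set must retain constraints that have been observed many times and carry no risk. There can be exponentially many of these. Calafiore (2026) notes that the number of individually indispensable samples can be far below the compression size, and that his argument does not apply to it.

We remove both losses. Each agent counts its samples that would destabilize the core built from all the other samples. Theorem 1 shows that the total count, divided by the total sample size, estimates the probability of core instability from both sides. Although the core has up to $2^N-2$ facets, the additive error is linear in $N$. Theorems 2 and 3 treat local information and non-degenerate data. Theorem 4 gives a matching lower bound for all certificates, and Theorem 5 gives an exponential separation from certificates based on compression sizes.

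The estimator descends from Good (1953) and Efron (1965). Its concentration for the classical missing mass is studied by McAllester and Schapire (2000) and Ben-Hamou et al. (2017). Chatterjee et al. (2025) and Feldman et al. (2026) bound its error for general data-dependent sets in terms of stability parameters. Our proofs borrow the use of Helly's theorem from Calafiore and Campi (2005), random subsampling from Clarkson and Shor (1989) and Bousquet et al. (2020), and exchange with a ghost sample from Vapnik and Chervonenkis (1971) and Catoni (2007).

## 2. The scenario core and its pivotal samples

Let $\mathcal N=\{1,\dots,N\}$ with $N\ge2$. By a *coalition* we mean one of the $2^N-2$ non-empty proper subsets of $\mathcal N$. Each coalition $S$ has a measurable value function $u_S:\Xi\to\mathbb R$, where $\Xi$ carries an unknown probability $\mathbb P$. The value $u_{\mathcal N}$ is deterministic. We write $x(S)=\sum_{i\in S}x_i$ and call $x\in\mathbb R^N$ an *allocation* if $x(\mathcal N)=u_{\mathcal N}$.

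Agent $i$ holds $K_i\ge1$ samples. Put $K=\sum_iK_i$, $K_S=\sum_{i\in S}K_i$ and $K_{\min}=\min_iK_i$. We list all samples as $\boldsymbol\xi=(\xi_j)_{j\in[K]}$ and denote the owner of sample $j$ by $i(j)$. Our only assumption is the following.

**Assumption 1.** The samples $\xi_1,\dots,\xi_K$ are independent with law $\mathbb P$.

The realizations at which the owner of sample $j$ rejects an allocation $x$ form the set
$$R_j(x)=\{\xi\in\Xi:\ x(S)<u_S(\xi)\text{ for some coalition }S\ni i(j)\}.$$

**Definition 1.** For $A\subseteq[K]$, let $C_A$ be the set of allocations $x$ such that $\xi_j\notin R_j(x)$ for all $j\in A$. The *scenario core with private sampling* is $C=C_{[K]}$, and we write $C_{-j}=C_{[K]\setminus\{j\}}$. A set $I$ is a *compression* if $C_I=C$. It is *minimal* if it has least cardinality.

**Definition 2.** A coalition $S$ *blocks* a set $X$ of allocations at $\xi$ if $x(S)<u_S(\xi)$ for some $x\in X$. Let
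$$\mathbb V(X)=\mathbb P\{\xi:\text{ some coalition blocks }X\text{ at }\xi\}.$$
The *probability of core instability* is $\mathbb V(C)$.

These are the notions of Pantazis et al. (2023). Their Theorem 1 states that, with confidence $1-\beta$,
$$\mathbb V(C)\le\sum_{i\in\mathcal N}\epsilon_i(s_i),\tag{1}$$
where $s_i$ counts agent $i$'s samples in a compression. The $[0,1]$-valued functions $\epsilon_i$ satisfy $\epsilon_i(K_i)=1$ and $\sum_{k<K_i}\binom{K_i}{k}(1-\epsilon_i(k))^{K_i-k}=\beta_i$, with $\sum_i\beta_i=\beta$. Since $\binom{K_i}{k}\ge(K_i/(K_i-k))^{K_i-k}$, this forces $\epsilon_i(k)\ge k/K_i$.

We use a different statistic.

**Definition 3.** Sample $j$ is *pivotal* if some coalition blocks $C_{-j}$ at $\xi_j$. It is a *support sample* if a coalition containing $i(j)$ does so, that is, if $C_{-j}\ne C$. Let $r_i$ be the number of pivotal samples of agent $i$, and put $r=\sum_ir_i$ and $\hat V=r/K$.

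Every compression contains all support samples. When there are ties, however, the pivotal samples need not form a compression.

## 3. PAC stability guarantees from pivotal samples

### 3.1 Two-sided a posteriori guarantees

Throughout, $\beta\in(0,1)$ and $L=\ln(5/\beta)$. Our main result is the following.

**Theorem 1.** *Fix $\eta\in(0,1)$. With probability at least $1-\beta$,*
$$\mathbb V(C)\le\bar\epsilon:=\frac1{1-\eta}\Big(\frac rK+\frac{72NL}{\eta K}\Big)\tag{2}$$
*and, if $C\neq\emptyset$,*
$$\mathbb V(C)\ge\frac1K\sum_{i\in\mathcal N}\Big(1-\eta-\frac{6N}{K_i}\Big)r_i-\frac{72NL}{\eta K}.\tag{3}$$

*Proof:* We prove a weighted statement, which is used again in Theorem 2. Fix deterministic weights $w_{j,S}\in[0,1]$ and let
$$g_j(\xi,X)=\max\{w_{j,S}:\ S\text{ blocks }X\text{ at }\xi\},$$
with $\max\emptyset=0$. This quantity is non-decreasing in $X$. Put
$$\hat g_j=g_j(\xi_j,C_{-j}),\qquad \hat G=\sum_j\hat g_j,\qquad G=\sum_j\int g_j(\xi,C)\,\mathbb P(d\xi).$$
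We claim that, with probability at least $1-\beta$, either $C=\emptyset$ or both
$$(1-\eta)G\le\hat G+\frac{72NL}\eta\tag{4}$$
and
$$\sum_j\Big(1-\eta-\frac{6N}{K_{i(j)}}\Big)\hat g_j\le G+\frac{72NL}\eta\tag{5}$$
hold. If $C=\emptyset$, then $G=0$ and (4) is trivial. The theorem is the case $w_{j,S}=1$, in which $G=K\mathbb V(C)$ and $\hat G=r$.

It suffices to prove the claim with allocations restricted to a cube $[-m,m]^N$. Indeed, $C$ is bounded, by efficiency and the singleton constraints. For each multi-sample, therefore, the restricted versions of $C$, $G$ and all $\hat g_j$ equal the unrestricted ones for large $m$, and dominated convergence applies. We impose this restriction for the rest of the proof. Choices among finitely many alternatives are made in a fixed order, which keeps them measurable.

*Step 1: witnesses.* If $C_A\ne\emptyset$, let $x_A^S$ minimize $(x(S),x_1,\dots,x_N)$ lexicographically over the compact set $C_A$. Then $S$ blocks $C_A$ at $\xi$ exactly when $x_A^S(S)<u_S(\xi)$. There is a set $B\subseteq A$ such that
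$$|B|\le N-1,\qquad x_{A'}^S=x_A^S\quad\text{whenever }B\subseteq A'\subseteq A.\tag{6}$$
To see this, consider the convex set of allocations strictly preceding $x_A^S$ in the above order, together with the convex sets $C_{\{j\}}$, $j\in A$. They lie in an affine space of dimension $N-1$ and have no common point. By Helly's theorem, some subfamily of at most $N$ sets has no common point. It includes the first set, because all the others contain $x_A^S$. Its remaining members define $B$.

Let $\mathcal W(A)$ consist of all points $x_A^S$ and $x^S_{A\setminus\{j\}}$, for coalitions $S$ and $j\in A$. Put $\mathcal W(A)=\emptyset$ if $C_A=\emptyset$. By (6), $|\mathcal W(A)|\le N(2^N-2)$. We call the elements of $\mathcal W=\mathcal W([K])$ *witnesses*.

Each witness $x$ has a set $B_x$ of at most $N$ indices such that
$$x\in\mathcal W(A)\ \text{ for all }A\supseteq B_x,\qquad \xi_k\notin R_k(x)\ \text{ for all }k\notin B_x.\tag{7}$$
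For $x=x^S_{[K]}$, take the set in (6). For $x=x^S_{[K]\setminus\{j\}}$, take the set in (6) for $[K]\setminus\{j\}$ and add $j$.

*Step 2: witnesses are rarely rejected.* We show that, with probability at least $1-e^{1-L}$, there are data-dependent sets $H_j\subseteq\Xi$, depending on $j$ only through $i(j)$, such that
$$\sum_j\mathbb P(H_j)\le8L,\qquad\sum_j\mathbb P\big(R_j(x)\setminus H_j\big)\le6N\quad\text{for all }x\in\mathcal W.\tag{8}$$

For a finite set $X$ of allocations, put $R_j(X)=\bigcup_{x\in X}R_j(x)$, $v_j(X)=\mathbb P(R_j(X))$ and $\lambda(X)=\sum_jv_j(X)$. Fix $k\ge0$, and for $A\subseteq[K]$ let
$$T_A=\sum_{X\subseteq\mathcal W(A),\ |X|=k}\ \prod_{j\notin A}e^{v_j(X)}\mathbf 1\{\xi_j\notin R_j(X)\}.$$
Given the samples in $A$, each product has mean at most one, since $e^v(1-v)\le1$. Thus $\mathbb E\,T_A\le(N(2^N-2))^k/k!$.

Take $X\subseteq\mathcal W$ with $|X|=k$ and put $B=\bigcup_{x\in X}B_x$, so that $|B|\le kN$. By (7), $X$ appears in $T_A$, with all indicators equal to one, for every $A\supseteq B$. Its contribution to $2^{-K}\sum_AT_A$ is therefore at least
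$$2^{-|B|}\prod_{j\notin B}\frac{1+e^{v_j(X)}}2\ \ge\ 2^{-|B|}e^{(\lambda(X)-|B|)/2}\ \ge\ (2\sqrt e)^{-kN}e^{\lambda(X)/2}.$$
We have $N(2^N-2)(2\sqrt e)^N\le e^{9N/4}$. For $N=2,3$ this is a direct check, and for $N\ge4$ it follows from $N\le2^{N/2}\le(e^{7/4}/4)^N$. Summing over $k$ gives
$$\mathbb E\sum_{X\subseteq\mathcal W}\exp\Big(\frac{\lambda(X)}2-\frac{9N|X|}4\Big)\le\sum_{k\ge0}\frac1{k!}=e.$$
By Markov's inequality, with probability at least $1-e^{1-L}$, every $X\subseteq\mathcal W$ satisfies $\lambda(X)\le\frac92N|X|+2L$.

On this event, let $X_0$ maximize $\lambda(X)-6N|X|$ over $X\subseteq\mathcal W$, and set $H_j=R_j(X_0)$. Comparing $X_0$ with $X_0\cup\{x\}$ gives the second part of (8). Comparing it with $\emptyset$ gives $6N|X_0|\le\lambda(X_0)$. Hence $\lambda(X_0)\le\frac34\lambda(X_0)+2L$, which is the first part.

*Step 3: a sparse ghost sample.* Put $t=\eta/(29N)\le1/58$ and $\rho=3t/(2(1-t))$. Let $Y_1,\dots,Y_K$ be independent of each other and of $\boldsymbol\xi$. Each $Y_j$ is drawn from $\mathbb P$ with probability $t$, and otherwise equals a symbol $\star\notin\Xi$. Let $U=\{j:Y_j\ne\star\}$, and give each $Y_j$, $j\in U$, to agent $i(j)$.

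For $j\in U$, let $\gamma_j$ be the value of $g_j(\xi_j,\cdot)$ at the core built from all original and ghost samples except $\xi_j$. Let $\gamma_j'$ be the value of $g_j(Y_j,\cdot)$ at the core built from all of them except $Y_j$. By monotonicity,
$$\gamma_j\le\hat g_j,\qquad\gamma_j'\le g_j(Y_j,C).\tag{9}$$
Define the positive random variables
$$\Pi_\pm=\prod_{j\in U}\Big(1\pm\frac{\gamma_j'-\gamma_j}2\Big).$$
Given $U$, exchanging $\xi_j$ with $Y_j$ for some $j\in U$ preserves the joint law and each agent's multiset of samples. It therefore changes the sign of $\gamma_j'-\gamma_j$ and leaves the other factors unchanged. Averaging over all sets of exchanges gives $\mathbb E\,\Pi_\pm=1$. So, with probability at least $1-2e^{-L}$,
$$\mathbb E[\Pi_+\mid\boldsymbol\xi]\le e^L,\qquad\mathbb E[\Pi_-\mid\boldsymbol\xi]\le e^L.\tag{10}$$
Since $(e+2)e^{-L}\le\beta$, it remains to derive (4) and (5) from (8) and (10). From now on, fix a multi-sample satisfying (8), (10) and $C\ne\emptyset$. Only the $Y_j$ are random.

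*Step 4: a change of measure.* Let $\Pi$ be $\Pi_+$ or $\Pi_-$. Given measurable $d_j:\Xi\to[-1,1]$, put $\bar d_j=\int d_j\,d\mathbb P$, $f_j=1+d_j/2$ on $\Xi$, and $f_j(\star)=1$. Suppose that a bounded random variable $\Gamma\ge0$ satisfies
$$\Pi\ge e^{-\Gamma}\prod_jf_j(Y_j)\quad\text{whenever }Y_j\notin H_j\text{ for all }j.\tag{11}$$
Let $z_j=\mathbb E[f_j(Y_j)\mathbf 1\{Y_j\notin H_j\}]\ge1-t$. Let $\mathbb Q$ be the product measure whose $j$th marginal has density $f_j(y)\mathbf 1\{y\notin H_j\}/z_j$ with respect to the law of $Y_j$. Since $f_j\le3/2$,
$$\mathbb Q\{Y_j\in E\}\le\rho\,\mathbb P(E\setminus H_j)\quad\text{for measurable }E\subseteq\Xi.\tag{12}$$
By (10), (11) and Jensen's inequality, $L\ge\sum_j\ln z_j-\mathbb E_{\mathbb Q}\Gamma$.

Now $z_j=1+t\bar d_j/2-e_j$ with $0\le e_j\le\frac32t\,\mathbb P(H_j)$. Using $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, we get
$$\ln z_j\ge\ln\Big(1+\frac{t\bar d_j}2\Big)-\frac{e_j}{z_j}\ge\frac{t\bar d_j}2-\frac{t^2|\bar d_j|}4-\rho\,\mathbb P(H_j).$$
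Together with the first part of (8), this gives
$$\sum_j\bar d_j\le\frac t2\sum_j|\bar d_j|+\frac2t\,\mathbb E_{\mathbb Q}\Gamma+\frac{2+16\rho}t\,L.\tag{13}$$
Our choice of $t$ ensures that
$$t+\frac{12N\rho^2}t=t+\frac{27Nt}{(1-t)^2}\le\eta,\qquad\frac{2+16\rho}t=\frac{58N}\eta+\frac{24}{1-t}\le\frac{72N}\eta.\tag{14}$$
We shall also use
$$1-\frac b2\ge e^{-a}\Big(1+\frac{a-b}2\Big)\qquad(a,b\in[0,1]),\tag{15}$$
which holds because $(1+(a-b)/2)/(1-b/2)\le1+a$.

*Step 5: proof of (4).* We may assume $G\ge\hat G$. Take $\Pi=\Pi_+$ and $d_j(y)=g_j(y,C)-\hat g_j$. Let $x^{j,y}=x^S_{[K]}$, where $S$ is a blocking coalition attaining $g_j(y,C)$. If $g_j(y,C)=0$, take any $S$.

Let $j\in U$. If $Y_k\notin R_k(x^{j,Y_j})$ for all $k\ne j$, this witness belongs to the core defining $\gamma_j'$. Then $\gamma_j'\ge g_j(Y_j,C)$, and by (9) the $j$th factor of $\Pi_+$ is at least $f_j(Y_j)$. In every case the factor is at least $1-\hat g_j/2$, hence at least $e^{-g_j(Y_j,C)}f_j(Y_j)$ by (15). So (11) holds with
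$$\Gamma=\sum_{j\in U}g_j(Y_j,C)\sum_{k\ne j}\mathbf 1\{Y_k\in R_k(x^{j,Y_j})\}.$$
Given $Y_j$, the inner sum has $\mathbb Q$-mean at most $6N\rho$, by independence, (12) and (8). A second use of (12) gives $\mathbb E_{\mathbb Q}\Gamma\le6N\rho^2G$. Moreover, $\sum_j\bar d_j=G-\hat G$ and $\sum_j|\bar d_j|\le G+\hat G\le2G$. Now (13) and (14) give (4).

*Step 6: proof of (5).* We may assume $\hat G\ge G$. Let $x^j=x^S_{[K]\setminus\{j\}}$, where $S$ is a blocking coalition attaining $\hat g_j$, or any coalition if $\hat g_j=0$. Take $\Pi=\Pi_-$ and
$$d_j(y)=a_j(y)-g_j(y,C),\qquad a_j(y)=\hat g_j\,\mathbf 1\{y\notin R_j(x^j)\setminus H_j\}.$$

Let $j\in U$ with $Y_j\notin H_j$, and suppose that $Y_k\notin R_k(x^j)$ for all $k\ne j$. If $Y_j\in R_j(x^j)$, then $a_j(Y_j)=0$. Otherwise $x^j$ belongs to the core defining $\gamma_j$. Either way $\gamma_j\ge a_j(Y_j)$, and by (9) the $j$th factor of $\Pi_-$ is at least $f_j(Y_j)$. In every case the factor is at least $1-g_j(Y_j,C)/2\ge e^{-\hat g_j}f_j(Y_j)$. So (11) holds with
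$$\Gamma=\sum_{j\in U}\hat g_j\sum_{k\ne j}\mathbf 1\{Y_k\in R_k(x^j)\},$$
and $\mathbb E_{\mathbb Q}\Gamma\le6N\rho^2\hat G$ as before.

The term $\mathbb P(R_j(x^j)\setminus H_j)$ occurs $K_{i(j)}$ times in the second sum of (8) for $x=x^j$, so it is at most $6N/K_{i(j)}$. Consequently,
$$\sum_j\bar d_j\ge\sum_j\Big(1-\frac{6N}{K_{i(j)}}\Big)\hat g_j-G,\qquad\sum_j|\bar d_j|\le2\hat G.$$
Now (13) and (14) give (5). ∎

The counts $r_i$ can be computed by Algorithm 1. The agents exchange the coalition-wise maxima that define the core, and then one integer each. They do not need to pool their samples.

> **Algorithm 1: Distributed count of pivotal samples (agent $i$)**
>
> 1. **Input:** the agent's samples and, for each $S$, the largest value of $u_S$ observed by the members of $S\setminus\{i\}$ (equal to $-\infty$ if there are none).
> 2. Set $r_i=0$.
> 3. For each own sample $j$, form the polyhedron $C_{-j}$. If $\inf_{x\in C_{-j}}x(S)<u_S(\xi_j)$ for some $S$, increase $r_i$ by one.
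> 4. **Output:** $r_i$.

Because Theorem 1 is two-sided, it also bounds the conservatism of the certificate.

**Corollary 1.** *Suppose that $K_{\min}\ge N^2$.*

*(i) For $\eta\le1/4$, with probability at least $1-\beta$, either $C=\emptyset$ or*
$$\mathbb V(C)\le\bar\epsilon\le\frac1{1-3\eta}\Big(\mathbb V(C)+\frac{153NL}{\eta K}\Big).$$

*(ii) Let $L'=\ln(5\lceil\log_2K\rceil/\beta)$. With probability at least $1-\beta$, either $C=\emptyset$ or*
$$\Big|\sqrt{\mathbb V(C)}-\sqrt{\hat V}\Big|\le24\sqrt{NL'/K}.$$

*Proof:* We have $\sum_ir_i/K_i\le\min\{N,r/N^2\}\le\sqrt{r/N}$. Hence (3) implies
$$(1-\eta)\hat V\le\mathbb V(C)+\frac{72NL}{\eta K}+6\sqrt{N\hat V/K}.\tag{16}$$
The last term is at most $\eta\hat V+9N/(\eta K)$, so $(1-2\eta)\hat V\le\mathbb V(C)+81NL/(\eta K)$. Substituting into (2) proves (i).

For (ii), apply Theorem 1 with $\eta=2^{-k}$, $1\le k\le\lceil\log_2K\rceil$, dividing $\beta$ equally. Put $b=72NL'/K$. For all these $\eta$, and trivially for $\eta=1$,
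$$\mathbb V(C)-\hat V\le\eta\mathbb V(C)+b/\eta,\qquad\hat V-\mathbb V(C)\le\eta\hat V+b/\eta+6\sqrt{N\hat V/K}.$$
If $b\le y\le1$, one of these values of $\eta$ is within a factor $\sqrt2$ of $\sqrt{b/y}$, and then $\eta y+b/\eta\le18\sqrt{NL'y/K}$. If $y<b$, then $y$ itself satisfies this bound. Thus
$$\mathbb V(C)-\hat V\le18\sqrt{NL'\mathbb V(C)/K},\qquad \hat V-\mathbb V(C)\le24\sqrt{NL'\hat V/K}.$$
Dividing by $\sqrt{\mathbb V(C)}+\sqrt{\hat V}$, when it is non-zero, proves (ii). ∎

Any valid certificate is at least $\mathbb V(C)$ with high probability. By (i), there is therefore no game in which another certificate improves on $\bar\epsilon$ by more than a factor $1+O(\eta)$ and an additive term $O(NL/(\eta K))$.

### 3.2 A posteriori guarantees with local information

Algorithm 1 evaluates every value function on the agent's samples. The next result applies when agent $i$ can evaluate $u_S$ only for $S\ni i$, and so runs line 3 only for those coalitions.

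**Theorem 2.** *For a support sample $j$, let $\kappa_j$ be the least $K_S$ over coalitions $S\ni i(j)$ that block $C_{-j}$ at $\xi_j$. Fix $\eta\in(0,1)$. With probability at least $1-\beta$,*
$$\mathbb V(C)\le\frac1{1-\eta}\Big(\sum_{j\text{ support}}\frac1{\kappa_j}+\frac{72NL}{\eta K_{\min}}\Big).$$

*Proof:* Apply (4) with $w_{j,S}=\mathbf 1\{i(j)\in S\}K_{\min}/K_S$. Then $\hat G=K_{\min}\sum_{j\text{ support}}1/\kappa_j$. If $S$ blocks $C$ at $\xi$, each of the $K_S$ indices owned by its members has $g_j(\xi,C)\ge K_{\min}/K_S$. Hence $G\ge K_{\min}\mathbb V(C)$. ∎

The sum in Theorem 2 is at most $\sum_is_i/K_i$ for every compression. Only support samples contribute to it, and each is weighted by the sample size of a whole coalition.

### 3.3 A posteriori guarantees for non-degenerate data

The constant in Theorem 1 is large. When the pivotal samples determine the core, or nearly so, the single-dataset bound of Campi and Garatti (2023) carries over with the total sample size $K$. For $k<K$, let $\epsilon_K(k)\in(0,1)$ be the unique solution of
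$$\Psi_k(\epsilon):=\frac\beta K\sum_{m=k}^{K-1}\frac{\binom mk}{\binom Kk}(1-\epsilon)^{m-K}=1,$$
and put $\epsilon_K(K)=1$.

**Theorem 3.** *With probability at least $1-\beta$, every compression $I$ that contains all pivotal samples satisfies $\mathbb V(C)\le\epsilon_K(|I|)$.*

*Proof:* For $A\subsetneq[K]$, let $\mathcal E_A$ be the event that no coalition blocks $C_A$ at any $\xi_j$ with $j\notin A$. Given the samples in $A$, it has probability $(1-\mathbb V(C_A))^{K-|A|}$. In particular, $\mathbb V(C_A)<1$ almost surely on $\mathcal E_A$. Let $M_A=(1-\mathbb V(C_A))^{|A|-K}$ on $\mathcal E_A$, and $M_A=0$ otherwise. Then $\mathbb E M_A\le1$. With probability at least $1-\beta$, therefore,
$$\frac\beta K\sum_{m=0}^{K-1}\binom Km^{-1}\sum_{|A|=m}M_A\le1.$$
Let $I$ be as in the statement, with $k=|I|<K$. For $I\subseteq A\subsetneq[K]$ we have $C_A=C$, and $\mathcal E_A$ occurs because no sample outside $A$ is pivotal. A fraction $\binom mk/\binom Kk$ of the sets of size $m$ contain $I$. Hence $\Psi_k(\mathbb V(C))\le1$, and the claim follows because $\Psi_k$ is increasing. ∎

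Under the non-degeneracy assumption of Garatti et al. (2026), the support samples form a compression, and hence so do the pivotal samples. Theorem 3 and Campi and Garatti (2023, Prop. 8) then give
$$\mathbb V(C)\le\epsilon_K(r)\le\frac rK+\frac{2\sqrt{r+1}\,\big(\sqrt{\ln(r+1)}+\sqrt{\ln(1/\beta)}+4\big)+\ln(1/\beta)}K.$$
This margin does not involve $N$. We show next that, with ties, the dependence on $N$ in Theorem 1 is necessary.

## 4. Optimality of the PAC stability guarantees

We use one game throughout this section. Let $N\ge16$, $h=\lfloor N/2\rfloor$, $F=\{1,\dots,h\}$ and $c=h/(h-1)$. Write $i'=i+h$, and likewise $a'=\{i':i\in a\}$ for $a\subseteq F$. Put $O=\mathcal N\setminus(F\cup F')$. Let $\mathcal D$ be the family of the $D=2^h-2$ non-empty proper subsets of $F$, and let $\Xi=[0,1]^{\mathcal D}$. For $a\in\mathcal D$, define
$$S_a=a\cup F'\cup O,\qquad T_a=F\cup(F\setminus a)'\cup O,\qquad u_{S_a}(\xi)=u_{T_a}(\xi)=-c+(c-1)\xi(a).$$
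The pairs $\{i,i'\}$, the sets $F$ and $F'$, the set $O$ if non-empty, and $\mathcal N$ have value $0$. All other coalitions have value $-4$. Every scenario core contains the zero allocation.

Write $m_a(A)=\max_{j\in A}\xi_j(a)$, with $m_a(\emptyset)=0$.

**Lemma 1.** *If $A$ contains a sample of every agent, then $C_A$ depends only on $(m_a(A))_{a\in\mathcal D}$, and some coalition blocks $C_A$ at $\xi$ exactly when $\xi(a)>m_a(A)$ for some $a$. Moreover, every compression $I$ satisfies $m_a(I)=m_a([K])$ for all $a$.*

*Proof:* Put $b_a=-c+(c-1)m_a(A)\in[-c,-1]$. If every agent is represented in $A$, all constant constraints are imposed, so coalitions of constant value never block. These constraints and efficiency force $x_{i'}=-x_i$ and $x(F)=x(F')=x(O)=0$. Hence $x(S_a)=x(T_a)=x(a)$. Since $S_a\cup T_a=\mathcal N$, the remaining constraints are exactly $x(a)\ge b_a$ for $a\in\mathcal D$.

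For arbitrary $A$ and $a$, there is a point of $C_A$ with $x(a)=b_a$. Set $x_i=b_a/|a|$ on $a$, $x_i=-b_a/(h-|a|)$ on $F\setminus a$, $x_{i'}=-x_i$, and $x_i=0$ on $O$. The constraints of value $0$ hold with equality. Every other $\tilde a\in\mathcal D$ has $x(\tilde a)\ge b_a(1-1/h)\ge-1$, and every coalition receives at least $2b_a\ge-4$. So $x\in C_A$. This proves the blocking criterion. It also shows that $C_I\ne C$ if $m_a(I)<m_a([K])$. ∎

### 4.1 A lower bound for arbitrary certificates

Call a measurable function $\varepsilon:\Xi^K\to\mathbb R$ a *valid certificate* if $\mathbb P^K\{\mathbb V(C)\le\varepsilon(\boldsymbol\xi)\}\ge1-\beta$ for every $\mathbb P$. It may use the pooled samples and full knowledge of the value functions.

**Theorem 4.** *Let $\beta\le1/100$, let $K_1,\dots,K_N\ge1$ be arbitrary, and suppose that*
$$16NL/K\le v\le\min\{1,\,N2^{N/4}/K\}.$$
*For every valid certificate $\varepsilon$ for the above game, there is a distribution under which, with probability at least $1/2$,*
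$$\frac v{21}\le\mathbb V(C)\le\frac v2\qquad\text{and}\qquad\varepsilon(\boldsymbol\xi)\ge\mathbb V(C)+\frac1{70}\sqrt{\frac{NvL}K}.$$

*Proof:* Put
$$\mu=Kv/N,\qquad q=\mu/D,\qquad\ell=\ln(1/q),\qquad\Delta=\big\lceil\sqrt{\mu L}/4\big\rceil.$$
We have $L\ge6$, $16L\le\mu\le2^{N/4}$ and $2^{(N-3)/2}\le D\le2^{N/2}$. It follows that
$$N/10\le\ell\le0.35N,\qquad\Delta\le0.3\sqrt{\mu L}\le0.075\mu,\qquad3\sqrt\mu\le0.31\mu.$$

For $E\subseteq\mathcal D$, let $\mathbb P_E$ have independent coordinates, equal to zero on $E$ and Bernoulli with parameter $1-q^{1/K}$ elsewhere. Let $Z$ be the number of coordinates that vanish in all $K$ samples, and put $\phi(k)=1-e^{-k\ell/K}$. By Lemma 1, $\mathbb V(C)=\phi(Z-|E|)$ under $\mathbb P_E$. Validity for $E=\emptyset$ gives
$$\mathbb P_\emptyset^K\{\varepsilon<\phi(Z)\}\le\beta.\tag{17}$$

Let $\overline{\mathbb P}$ be the average of $\mathbb P_E^K$ over all $E$ of size $\Delta$. Its density with respect to $\mathbb P_\emptyset^K$ is
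$$q^{-\Delta}\binom Z\Delta\Big/\binom D\Delta\le(Z/\mu)^\Delta.$$
Under $\overline{\mathbb P}$, the variable $Z-\Delta$ is binomial with parameters $D-\Delta$ and $q$. Its mean lies in $[\mu-\Delta,\mu]$ and its variance is at most $\mu$. By Chebyshev's inequality, the event
$$\mathcal E=\{\mu-\Delta-3\sqrt\mu\le Z-\Delta\le\mu+3\sqrt\mu\}$$
has probability at least $8/9$. On $\mathcal E$ the density is at most
$$\exp\big(3\Delta/\sqrt\mu+\Delta^2/\mu\big)\le\exp\big(0.9\sqrt L+0.09L\big)\le e^{L/2}.$$
By (17), $\overline{\mathbb P}(\mathcal E\cap\{\varepsilon<\phi(Z)\})\le\sqrt{5\beta}<1/4$. Hence, for some $E$ of size $\Delta$, the event $\mathcal E\cap\{\varepsilon\ge\phi(Z)\}$ has $\mathbb P_E^K$-probability at least $1/2$.

On this event, $Z-\Delta\ge\mu/2$ and $Z\le1.4\mu$. So $(Z-\Delta)\ell/K\ge v/20$ and $Z\ell/K\le v/2$. Since $y/(1+y)\le1-e^{-y}\le y$ for $y\ge0$, we obtain $v/21\le\mathbb V(C)\le v/2$. Finally,
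$$\varepsilon-\mathbb V(C)\ge\phi(Z)-\phi(Z-\Delta)\ge e^{-1/2}\frac{\Delta\ell}K\ge\frac{e^{-1/2}}{40}\sqrt{\frac{NvL}K}\ge\frac1{70}\sqrt{\frac{NvL}K}.\qquad∎$$

For comparison, let $K_{\min}\ge N^2$ and take $\eta=\sqrt{NL/(Kv)}\le1/4$ in Corollary 1(i). With confidence $1-\beta$, it gives $\bar\epsilon-\mathbb V(C)=O(\sqrt{NvL/K})$ whenever $C\neq\emptyset$ and $\mathbb V(C)\le v$. Over the range of Theorem 4, Theorem 1 is thus optimal up to an absolute constant, jointly in $N$, $K$, $\beta$ and $v$. Corollary 1(ii) avoids choosing $v$ in advance, at the cost of adding $O(\ln\ln K)$ to $L$.

### 4.2 The case of compression-based certificates

**Theorem 5.** *In the above game, let $K_i=D$ for all $i$, and let $\mathbb P$ be uniform on the $D$ coordinate vectors.*

*(i) With probability at least $0.99$, Theorems 1 and 2 with $\eta=1/2$ return $288L/D$ and $288NL/D$, respectively, while the bound (1) is at least $1$ for every compression.*

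*(ii) Let $\psi$ be any function such that $\psi(s_1,\dots,s_N)$, evaluated at a minimal compression, is a valid certificate. Form $I$ by keeping one uniformly chosen copy of each observed vector. With probability at least $0.98-\beta$, the set $I$ is a minimal compression at which $\psi\ge1/(8N)$.*

*Proof:* There are $ND$ samples. The probability that some vector appears fewer than twice is at most $D(1+2N)e^{-N}\le0.001$. Outside this event, Lemma 1 shows that no sample is pivotal and that every compression has at least $D$ elements. Thus $\sum_i\epsilon_i(s_i)\ge\sum_is_i/K_i\ge1$, which proves (i).

For (ii), multiply each sample by an independent mark, uniform on $(0,1)$. The marked samples are independent draws from a second distribution $\mathbb P'$ on $\Xi$. We may take $I$ to consist of the copy with the largest mark for each observed vector.

Given that all vectors appear, $I$ is a uniform $D$-subset of $[K]$. It then misses some agent with probability at most $N(1-1/N)^D\le0.001$. By Lemma 1, with probability at least $0.998$, the set $I$ is both a minimal compression of the original samples and the unique minimal compression of the marked samples.

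The number of marks above $1-1/(4N)$ has mean $D/4$ and variance at most $D/4$. It is therefore at most $D/2$, except with probability at most $4/D\le0.016$. In that case at least half of the coordinates have a marked maximum of at most $1-1/(4N)$. By Lemma 1, the marked core then has instability probability at least $1/(8N)$ under $\mathbb P'$. Validity of $\psi$ under $\mathbb P'$ proves (ii). ∎

Since $D$ is of order $2^{N/2}$, the gap is exponential in $N$, and by (ii) no better function of the compression sizes closes it.

The distribution $\mathbb P'$ also shows a gain without ties. Under it, each agent's individual risk, namely the probability that a coalition containing that agent blocks $C$, equals $\mathbb V(C)$. Their sum therefore overstates $\mathbb V(C)$ by a factor $N$. With high probability $\sum_is_i/K_i=1$, whereas $r/K=1/N$ and Theorem 3 certifies $(1+o(1))/N$ as $N\to\infty$ with $\beta$ fixed.

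## 5. Conclusion

We have shown that the probability of core instability under private sampling can be estimated from both sides by the fraction of pivotal samples, without non-degeneracy and at an optimal rate. The constants in Theorem 1 are not optimized, so on small instances Theorem 3 or earlier bounds may be numerically smaller. We have not determined whether the term $6N/K_i$ in the lower estimate (3) is necessary.
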